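# Robust Pricing Without a Demand Model: Scenario Optimization of Concave Revenues from One Observation per Season

Claude

*Autonomous unpublished manuscript*

Sampling based robust pricing evaluates every candidate policy on every sampled scenario, which requires a known demand model. We study the problem when each scenario occurs once and reveals only the outcome of the policy that was used. We assume that revenue lies in $[0,1]$ and is concave in $d$ policy parameters. We give an adaptive procedure that uses $\tilde O(d^3\ln^3(1/\eta)/\epsilon)$ independent, identically distributed seasons. With high confidence it returns a policy and a revenue guarantee that is at most $\eta$ below the robust optimum and is violated with probability at most $\epsilon$. For $d\ge200$ and $\eta\le d^{-72}$, we prove that $\Omega(d^3\ln^3(1/\eta)/\epsilon)$ seasons are necessary. This holds even if all sales are observed and each season's demand is linear, with unrestricted cross-price effects. At fixed confidence, the two bounds differ by a factor polylogarithmic in $d$, $1/\epsilon$ and $\ln(1/\eta)$. The upper bound rests on a result for arbitrary sequences of seasons. Given a target that some fixed policy always meets, the firm can with high probability come within $\eta$ of it in all but $d^3\,\mathrm{polylog}(dN/\eta)$ of $N$ seasons.

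*Key words:* dynamic pricing; scenario approach; robust optimization; bandit feedback; sample complexity

## 1. Introduction

A firm that sells a fixed inventory season after season often wants a pricing policy with a revenue guarantee. Lobel and Perakis showed how to obtain one from samples. The firm maximizes its worst revenue over $N$ demand scenarios. For a policy with $d$ parameters, roughly $d/\epsilon$ scenarios ensure that a new season falls below the computed revenue with probability at most $\epsilon$, whatever the demand distribution.

This method needs to know what each policy *would have* earned in each scenario. A real season shows only what one policy *did* earn. Lobel and Perakis fill the gap by fitting a demand curve and treating its residuals as scenarios. The guarantee then depends on the fitted model, and Section 2 shows that it can fail in half of all seasons even with unlimited data.

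We ask whether the guarantee can be obtained with no demand model, and how many seasons this takes. We find that bounded concave revenues suffice, provided that the firm can experiment. When high accuracy is required, we determine the number of seasons up to lower-order logarithmic factors.

### 1.1. Literature Review

The scenario approach is due to Calafiore and Campi (2005). The bound of Campi and Garatti (2008) gives the sample size $O((d+\ln(1/\beta))/\epsilon)$ at confidence $1-\beta$. These results, and their use in pricing by Lobel and Perakis and by Cohen et al. (2018), treat each sample as a fully known function of the decision. Zhu et al. (2024) analyze residual-based robust models under a regression assumption. Bopardikar and Srivastava (2018) combine scenarios with bandit feedback, using a fixed set of scenarios and a Gaussian process model for each. Besbes and Zeevi (2012) price a network without a demand model, with expected revenue as the criterion.

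Optimization from one function value per round is the subject of the convex bandit literature. See Flaxman et al. (2005), Agarwal et al. (2011), Bubeck et al. (2017), Lattimore and György (2023), Fokkema et al. (2024) and the recent preprint arXiv:2612.49284. These methods optimize a mean to accuracy $\Delta$ with $\mathrm{poly}(d)/\Delta^2$ observations, up to logarithms. Even if the robust optimum is known, applying them to the expected shortfall requires $\Delta=\epsilon\eta$. The resulting bound grows as $(\epsilon\eta)^{-2}$.

The closest work to our upper bound is Lee and Valiant (2016). They minimize star-convex functions with $\mathrm{poly}(d,\ln(1/\eta))$ evaluations by smoothing the *logarithm* of the function with a Gaussian. We borrow this idea, which already suggests some polynomial bound when the seasons are identically distributed. What we add are the optimal exponents and a guarantee for adversarial sequences.

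Several other ingredients have precedents. Quadratic surrogates built from Gaussian samples appear in Lattimore and György (2023), and extensions beyond the feasible set by its gauge appear in Fokkema et al. (2024). Our update resembles covariance matrix adaptation (Hansen and Ostermeier 2001). Converting a mistake bound into a sample size by repeated testing goes back to Angluin (1988).

For lower bounds under additive noise, Shamir (2013) proved a quadratic dependence on $d$. Rajaraman (2026) went further by hiding the objective in a narrow tube around an unknown linear map and studying the Fisher information of the posterior. We use both ideas. Our new step controls the determinant of that information through Hardy's inequality.

### 1.2. Contributions

Our first result concerns a firm with a revenue target that some fixed policy meets in every season. For any sequence of bounded concave revenues, Theorem 1 bounds the number of seasons in which the firm misses the target by more than $\eta$. The bound is polylogarithmic in both $1/\eta$ and the horizon. It also covers a benchmark that fails in a given number of seasons.

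Theorem 2 removes the need for a target when the seasons are independent and identically distributed. It recovers the guarantee of the scenario approach, up to a tolerance $\eta$, from $\tilde O(d^3\ln^3(1/\eta)/\epsilon)$ seasons. The dependence on $\epsilon$ is that of the model-based theory, up to logarithms. The dependence on $\eta$ is exponentially better than the one given by convex bandit bounds.

Theorem 3 shows that the exponents of $d$, $\ln(1/\eta)$ and $1/\epsilon$ are simultaneously optimal when $d\ge200$ and $\eta\le d^{-72}$. Proposition 1 shows that logarithmic dependence on $\eta$ is impossible from revenues at prices that were fixed in advance.

Section 2 presents the model and the upper bounds, Section 3 presents the lower bounds, and Section 4 concludes. Appendix A collects notation and standard facts. Appendices B–E contain the proofs.

## 2. The Model

We begin with an example. A single product has demand $6-b(p-2)$ at price $p$, where the slope $b$ is $1/2$ or $3/2$ with equal probability in each season. Past prices were $1.9$ and $2.1$. With unlimited data, regression returns the curve $8-p$ and residuals $\pm0.05$. The sampled MaxMin problem then maximizes $p(7.95-p)$. It chooses $p=3.975$ and promises a revenue of $15.80$. In half of all seasons the revenue is $12.07$. The residuals describe the uncertainty at the old prices, and the optimizer has moved away from them.

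In general, let $S\subset\mathbb R^d$ be a known compact convex set of strategies with nonempty interior. Let $\delta$ describe an entire season. Strategy $s$ earns $\Pi(s,\delta)$, net of overbooking fees and salvage values. Any uncertain constraints are combined, by taking their maximum, into $\Gamma(s,\delta)\le0$. If there are none, $\Gamma\equiv0$.

**Assumption 1.** *For each $\delta$, the function $\Pi(\cdot,\delta)$ is continuous and concave with values in $[0,1]$, and $\Gamma(\cdot,\delta)$ is continuous, convex and at most $1$.*

Concavity holds in the network model of Lobel and Perakis, in which prices are linear in $s$. Without a demand model, the policy must be written in observable quantities. Examples are price schedules and policies that are linear in signals unaffected by the firm's prices, such as past search traffic. Dependence across products and periods is unrestricted.

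**Assumption 2.** *In season $i$ the firm chooses $s_i\in S$ and then observes $\Pi(s_i,\delta^{(i)})$ and $\Gamma(s_i,\delta^{(i)})$. It knows nothing else about these functions beyond Assumption 1.*

**Definition 1.** For a distribution $\mathcal Q$ of $\delta$, the probability of violation is
$$V_\eta(s,z)=\mathbf P_{\mathcal Q}\{\Pi(s,\delta)<z\ \text{ or }\ \Gamma(s,\delta)>\eta\}.$$
When some strategy satisfies the constraint almost surely, the robust optimum is $z^*=\max\{z: V_0(s,z)=0\text{ for some }s\in S\}$.

**Definition 2.** A pair $(s,z)$ is an *$(\epsilon,\eta)$-solution* if $V_\eta(s,z)\le\epsilon$ and $z\ge z^*-\eta$.

Throughout, $\epsilon,\eta,\beta\in(0,1/2]$. The letters $C$ and $c$ denote positive absolute constants whose values may change from line to line.

### 2.1. Sampling based optimization with a revenue target

Given a target $z\in[0,1]$, the shortfall in season $i$ is
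$$f_i(s)=\max\{z-\Pi(s,\delta^{(i)}),\ \Gamma(s,\delta^{(i)})\}.\tag{1}$$
This function is convex and at most $1$.

After an affine change of coordinates, $S$ contains the ball of radius $1/d$ about the origin and lies in the unit ball. Let $\|x\|_S=\inf\{t>0:x\in tS\}$ be its gauge. For a horizon $N$ and an integer $0\le k\le N$, set
$$L=2\ln(4N/\beta),\qquad \Lambda=L+\ln(d/\eta),\qquad G=10\Lambda,$$
$$R=4d\sqrt L,\qquad \kappa=\frac d{R^2}=\frac1{16dL},\qquad \frac1\gamma=250\Big(G^2(d+L^2)+\frac{kG}{d}\Big).$$
For $\xi,w\in\mathbb R^d$, write $a=\xi'w$ and $b=|\xi|^2-d$, and define
$$\Psi(\xi,w)=(1+\kappa a)(b-a)-\kappa a+\kappa|w|^2.\tag{2}$$
This is a quadratic polynomial in $w$. Call $\xi$ *typical* if $|b|\le2\sqrt{dL}+2L$.

The firm maintains a strictly convex quadratic function
$$q(y)=(y-\mu)'P(y-\mu)-U.$$
The symbols $\mu$, $P$ and $U$ always refer to the current $q$.

**Algorithm 1.** Start with $\mu=0$, $P=I$ and $U=1$. In season $i$:

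1. Draw $\xi\sim\mathcal N(0,I)$ and let $x=\mu+P^{-1/2}\xi$.
2. If $x\in S$, use $s_i=x$ and set $F=f_i(x)$. Otherwise use $s_i=\mu$ and set $F=1+4(\|x\|_S-1)/\eta$.
3. Call the season a *miss* if $F>\eta$. If it is a miss and $\xi$ is typical, set $g=\ln(2F/\eta-1)$ and make three updates in order:
   - (a) Replace $q(y)$ by $q(y)-\gamma g\,\Psi(\xi,P^{1/2}(y-\mu))+\gamma/8$.
   - (b) If $U>R^2$, multiply $q$ by $R^2/U$.
   - (c) Keeping $U$ fixed, project $\mu$ onto $S$ in the norm defined by $P$, and then add $(\gamma/32)I$ to $P$.

Every season with $f_i(s_i)>\eta$ is a miss. An update requires elementary matrix operations and one convex quadratic minimization over $S$.

**Theorem 1.** *Fix $s^*\in S$ and let $f_1,\dots,f_N:S\to(-\infty,1]$ be convex. The functions may be random and may depend on the past, provided that each draw $\xi$ is independent of the past and of the current function. Call season $i$ exceptional if $f_i(s^*)>0$. With probability at least $1-\beta$, either there are more than $k$ exceptional seasons, or Algorithm 1 has at most*
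$$M=CL\big(d^2(d+L^2)\Lambda^3+kd\Lambda^2\big)$$
*misses.*

For a proof, see Appendix B. It rests on two properties of $\Psi$. First, the logarithm of the shortfall grows at a definite rate along rays leaving any good strategy $y$. This makes $g\Psi$ positive on average at $y$, so $q(y)$ stays small. Second, for every $\xi$, the mean of $\Psi(\xi,w)$ over $w\sim\mathcal N(0,I/\kappa)$ is zero. Each update therefore reduces $\int e^{-\kappa q/2}$. The good strategies occupy a positive volume, which limits the number of updates.

Taking $k=0$ and $\eta=1/N$ gives the following consequence.

**Corollary 1.** *In the setting of Theorem 1, suppose that $N\ge2$ and that $f_i(s^*)\le0$ in every season. With probability at least $1-\beta$, the total shortfall satisfies $\sum_i\max\{f_i(s_i),0\}\le Cd^3\ln^6(dN/\beta)$.*

### 2.2. The sample size of a robust solution

Now let the scenarios be independent draws from an unknown $\mathcal Q$, with no target given. The firm alternates between certifying its current policy and trying to beat the certificate. Define the *score* of $s$ in scenario $\delta$ as $\Pi(s,\delta)$ if $\Gamma(s,\delta)\le\eta$, and as $-\infty$ otherwise.

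**Algorithm 2.** Initialize Algorithm 1 with tolerance $\eta/2$, and repeat the following stage $J$ times.

1. *Test.* Use $\mu$ for $B$ seasons and let $\zeta$ be its lowest score. If $\zeta$ is finite, record $(\mu,\zeta)$ and set $z=\min\{\zeta+\eta,1\}$. Otherwise set $z=0$.
2. *Train.* Continue Algorithm 1 for $B$ seasons with the shortfalls (1).

Return the recorded pair with the largest $\zeta$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that the seasons are independent and identically distributed. Let*
$$\lambda=\ln\frac{d\ln(e/\eta)}{\epsilon\beta},\qquad \bar\Lambda=\lambda+\ln\frac1\eta .$$
*With the parameters of Appendix C, Algorithm 2 uses at most*
$$C\lambda^2\,\frac{d^2(d+\lambda^2)\bar\Lambda^3}{\epsilon}$$
*seasons. Fix any pair $(s^\circ,z^\circ)$ with*
$$V_0(s^\circ,z^\circ)\le\frac{c\,\epsilon}{\lambda^2(d+\lambda^2)\bar\Lambda^2}.$$
*With probability at least $1-\beta$, the algorithm returns a pair $(\hat s,\hat z)$ such that $V_\eta(\hat s,\hat z)\le\epsilon$ and $\hat z\ge z^\circ-\eta$. In particular, if the robust problem is feasible, it returns an $(\epsilon,\eta)$-solution with that probability.*

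For a proof, see Appendix C. We write the sample size as $\tilde O(d^3\ln^3(1/\eta)/\epsilon)$, where $\tilde O$ hides powers of $\lambda$. Note that $\lambda$ is only doubly logarithmic in $1/\eta$.

The benchmark in Theorem 2 may itself be violated with probability about $\epsilon/d$, up to logarithms. A union bound gives the same kind of comparison for a model-based scenario program with $d/\epsilon$ samples. Very rare scenarios therefore do not make our guarantee conservative.

## 3. Lower Bounds on the Sample Size

One might hope to reduce the two cubes in Theorem 2 by a better algorithm, or by knowing that demand is linear. At high accuracy, neither is possible in the worst case.

**Theorem 3.** *Let $d\ge200$ and $\eta\le d^{-72}$, and let $S\subset\mathbb R^d$ be any compact convex set with nonempty interior. Consider instances with independent, identically distributed seasons, concave quadratic revenues in $[0,1]$, $\Gamma\equiv0$, and the known robust optimum $z^*=1-\eta$. The following statements hold for every randomized adaptive algorithm.*

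*(a) If it uses at most $c\,d^3\ln^3(1/\eta)/\epsilon$ seasons, then on some instance it returns an $(\epsilon,\eta)$-solution with probability less than $1/3$.*

*(b) On some instance, with probability at least $2/3$, its revenue is below $z^*-\eta$ in each of the first $\lfloor c\,d^3\ln^3(1/\eta)\rfloor$ seasons.*

*(c) Up to a known additive constant, these revenues can be generated by nonnegative linear demands for $d+1$ products with prices $(1,s)$. The demand coefficients are random, own-price slopes of the $d$ freely priced products are nonpositive, and cross-price effects are unrestricted. Parts (a) and (b) remain true when the algorithm observes the sales of every product.*

For a proof, see Appendix D. To find a good price vector in these instances, the firm must acquire information of order $d^2\ln(1/\eta)$ about the cross-price effects. An informative season supplies, on average over the run, at most order $1/(d\ln^2(1/\eta))$. In part (a), only a fraction $2\epsilon$ of the seasons is informative.

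Our last result shows why the firm must experiment adaptively.

**Proposition 1.** *Let $S=[0,1]$ and $\eta\le1/64$. Suppose that $s_1,\dots,s_N$ are chosen independently of the scenarios and that only revenues are observed. Any method that returns an $(\epsilon,\eta)$-solution with probability at least $2/3$, for every distribution of concave quadratic revenues in $[0,1]$, needs $N\ge c/(\epsilon\sqrt\eta)$.*

For a proof, see Appendix E.

## 4. Conclusions

The revenue guarantee of sampling based robust pricing can be obtained without a demand model, provided that revenues are bounded and concave and that the firm can experiment. For large $d$ and small $\eta$, the number of seasons rises from order $d/\epsilon$ to order $(d\ln(1/\eta))^3/\epsilon$, up to lower-order logarithms. In the worst case, knowing that each season's demand is linear does not reduce this number.

Our constants are large, and we make no claim about performance on a handful of seasons. The benchmark is the best policy in $S$ under the MaxMin objective. The regret and ratio objectives would require the hindsight revenue to be observed as well. The sample size at moderate accuracy remains open, as does the benefit of observing sales when cross-price effects are restricted.

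## References

Agarwal, A., D. P. Foster, D. Hsu, S. M. Kakade, A. Rakhlin. 2011. Stochastic convex optimization with bandit feedback. arXiv:1107.1744.

Angluin, D. 1988. Queries and concept learning. *Machine Learning* **2** 319–342.

Besbes, O., A. Zeevi. 2012. Blind network revenue management. *Operations Research* **60**(6) 1537–1550.

Bopardikar, S. D., V. Srivastava. 2018. Scenario approach for robust blackbox optimization in the bandit setting. arXiv:1804.10932.

Bubeck, S., Y. T. Lee, R. Eldan. 2017. Kernel-based methods for bandit convex optimization. *Proceedings of STOC*.

Calafiore, G., M. C. Campi. 2005. Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming* **102** 25–46.

Campi, M. C., S. Garatti. 2008. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization* **19**(3) 1211–1230.

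Cohen, M. C., R. Lobel, G. Perakis. 2018. Dynamic pricing through data sampling. *Production and Operations Management* **27**(6).

Flaxman, A. D., A. T. Kalai, H. B. McMahan. 2005. Online convex optimization in the bandit setting: Gradient descent without a gradient. *Proceedings of SODA*.

Fokkema, H., D. van der Hoeven, T. Lattimore, J. J. Mayo. 2024. Online Newton method for bandit convex optimisation. *Proceedings of COLT*.

Hansen, N., A. Ostermeier. 2001. Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation* **9**(2) 159–195.

Lattimore, T., A. György. 2023. A second-order method for stochastic bandit convex optimisation. *Proceedings of COLT*.

Laurent, B., P. Massart. 2000. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* **28**(5) 1302–1338.

Lee, J. C. H., P. Valiant. 2016. Optimizing star-convex functions. *Proceedings of FOCS*.

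Lobel, R., G. Perakis. Dynamic pricing through sampling based optimization. Working paper, MIT.

Rajaraman, N. 2026. The price of hidden curvature. Preprint on lower bounds for bandit convex optimization.

Shamir, O. 2013. On the complexity of bandit and derivative-free stochastic convex optimization. *Proceedings of COLT*.

Stam, A. J. 1959. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* **2** 101–112.

*Stochastic convex optimization with one-point feedback: Breaking the cubic barrier on every convex body.* arXiv:2612.49284.

## Appendix A: Notation and standard facts

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. A prime on a vector or matrix denotes transposition. The space $H^1$ consists of square-integrable functions with square-integrable gradient. We use the following facts.

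**(F1) John's theorem.** Every convex body in $\mathbb R^d$ has an affine image that lies between two concentric balls whose radii have ratio $d$.

**(F2) Gaussian tails.** If $\xi\sim\mathcal N(0,I)$, then $\mathbf P\{|\xi'w|>\sqrt{2L}\,|w|\}\le2e^{-L}$. Also, $\xi$ is typical with probability at least $1-2e^{-L}$ (Laurent and Massart 2000).

**(F3) Hardy's inequality.** For $m\ge3$, $\psi\in H^1(\mathbb R^m)$ and $y\in\mathbb R^m$,
$$\int\frac{\psi(z)^2}{|z-y|^2}\,dz\le\frac4{(m-2)^2}\int|\nabla\psi|^2 .$$

**(F4) Stam's inequality** (Stam 1959). A density $\psi^2$ on $\mathbb R^n$ with finite variance and $\psi\in H^1$ has differential entropy at least $\frac n2\ln(2\pi en/\mathcal I)$, where $\mathcal I=4\int|\nabla\psi|^2$.

**(F5) Data processing.** Suppose that an event has probability $p$ under the joint law of $(X,Y)$, and probability at most $p_0$ under the product of the marginals. Then $p\ln(1/p_0)\le I(X;Y)+\ln2$, where $I(X;Y)$ is the mutual information.

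## Appendix B: Proof of Theorem 1

In a given season, view $F$ as a function of $x\in\mathbb R^d$. Put $g=\ln(2F/\eta-1)$ where $F>\eta$, and $g=0$ elsewhere. A season is a miss exactly when $g>0$.

We have $L\ge2\ln4>2.7$. Every typical $\xi$ satisfies
$$|b|\le4dL,\qquad |\xi|^2\le\min\{5dL,\ 3(d+L)\}.\tag{B.1}$$

**Lemma B.1.** *At the start of each season, $\mu\in S$, $U\le R^2$ and $P\succeq(\gamma/32)I$. We have $g\le G$ for typical $\xi$, and $g\le G+|\xi|/\sqrt d$ for all $\xi$. Each update decreases*
$$\Phi=\kappa U-\ln\det P$$
*by at least $\kappa\gamma/16$.*

*Proof.* The three invariants hold initially. Suppose that they hold at the start of a season. Then $\|x\|_S\le1+d|\xi|\sqrt{32/\gamma}$, and hence
$$g\le\ln\big(8d\eta^{-2}\sqrt{32/\gamma}\big)+\ln(1+|\xi|).$$
Since $1/\gamma\le750G^2dL^2N$, the right side is at most $11+3\Lambda\le G$ when $|\xi|^2\le5dL$. The bound for general $\xi$ follows from $1+|\xi|\le(1+\sqrt{5dL})(1+|\xi|/\sqrt d)$.

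Now consider an update. Let
$$\alpha=\gamma g\le1,\qquad \nu=1+\kappa-\kappa b,\qquad E=\alpha\kappa(\xi\xi'-I).$$
Expanding (2) gives $\Psi=b-\nu a-\kappa(a^2-|w|^2)$. In the coordinates $w=P^{1/2}(y-\mu)$, step (a) therefore produces
$$w'(I+E)w+\alpha\nu\,\xi'w-U-\alpha b+\gamma/8 .$$
By (B.1), $|\nu|\le3/2$ and $\|\xi\xi'-I\|_F\le\min\{6dL,4(d+L)\}$. It follows that
$$\|E\|_F\le\tfrac12,\qquad \|E\|_F^2\le\tfrac32\kappa\alpha^2(d+L).$$
In particular, the new quadratic is strictly convex.

Completing the square, we find that step (a) changes $\Phi$ by
$$\kappa\Big(\alpha b-\frac\gamma8+\frac{\alpha^2\nu^2}4\,\xi'(I+E)^{-1}\xi\Big)-\ln\det(I+E).$$
We have $\ln\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2$ and $\operatorname{tr}E=\kappa\alpha b$. The terms of first order in $\alpha$ cancel, so the change is at most
$$-\kappa\gamma/8+5\kappa\gamma^2G^2(d+L)\le-\kappa\gamma/16 .$$

If step (b) applies, let $t=U/R^2>1$. That step changes $\Phi$ by $d(1-t+\ln t)\le0$. Step (c) keeps $U$ fixed and increases $P$, so it does not increase $\Phi$. Steps (b) and (c) also restore the invariants. $\square$

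Define the set of good strategies
$$S^*=(1-\eta/2)s^*+(\eta/4)S.$$
It contains a ball of radius $\eta/(4d)$. Every $y\in S^*$ satisfies $\|y\|_S\le1-\eta/4$. In a season that is not exceptional, it also satisfies $f_i(y)\le\eta/2$.

**Lemma B.2.** *Condition on the past and on $f_i$, and suppose that the season is not exceptional. Let $y\in S^*$, $w=P^{1/2}(y-\mu)$ and $\omega=1+\kappa\xi'w$. Then*
$$\mathbf E\big[g\,\Psi(\xi,w)\mathbf 1\{\omega>0\}\big]\ge\mathbf E\big[\omega^+\mathbf 1\{g>0\}\big].$$

*Proof.* If $h$ is convex and $h(0)\le0$, then $h(t)/t$ is nondecreasing for $t>0$. Both formulas defining $F$ are convex and are at most $\eta/2$ at $y$. On the boundary of $S$, the outer formula equals $1$ and so dominates the inner one. Hence $(F(x)-\eta/2)/|x-y|$ is nondecreasing along each ray from $y$.

Regarding $g$ as a function of $\xi$, we obtain
$$g(w+t(\xi-w))\ge g(\xi)+\mathbf 1\{g(\xi)>0\}\ln t\qquad(t\ge1).$$
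Let $\phi$ be the standard Gaussian density and put $p=\phi\,\omega^+$. Integrate the inequality against $p$ and change variables:
$$\int g(\xi)\Big[t^{-d}p\Big(w+\frac{\xi-w}t\Big)-p(\xi)\Big]d\xi\ \ge\ \ln t\int_{\{g>0\}}p .$$
Divide by $t-1$ and let $t\downarrow1$. Dominated convergence applies because $g$ grows at most linearly, while $p$ is Lipschitz and decays, together with its gradient, at a Gaussian rate. The difference quotient converges almost everywhere to
$$-d\,p-(\xi-w)'\nabla p=\phi\,\mathbf 1\{\omega>0\}\big[\omega(b-a)-\kappa(a-|w|^2)\big]=\phi\,\mathbf 1\{\omega>0\}\Psi .\qquad\square$$

Let $q_i$ denote the quadratic at the start of season $i$.

**Lemma B.3.** *Fix $y\in S^*$. With probability at least $1-\beta/2$, all draws are typical and the following holds: if there are at most $k$ exceptional seasons, then $q_i(y)\le R^2$ for all $i\le N+1$.*

*Proof.* Step (b) multiplies $q(y)$ by a factor in $(0,1]$. The projection does not increase $q(y)$, and the addition to $P$ increases it by at most $\gamma/8$. An update therefore satisfies
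$$q_{i+1}(y)\le\max\{\gamma/8,\ q_i(y)+\gamma(1/4-g\Psi)\}.\tag{B.2}$$

Let $\mathcal G_i$ be the event that $\xi$ is typical and $|a|\le\sqrt{2L}\,|w|$. By (F2), it fails with conditional probability at most $4e^{-L}$.

Suppose that $q_i(y)\le R^2$. Then $|w|^2=q_i(y)+U\le2R^2$. On $\mathcal G_i$ we have $|a|\le8dL$, and hence
$$\omega\ge\tfrac12,\qquad|\Psi|\le21dL,\qquad|1/4-g\Psi|\le H:=22dLG .$$
Gaussian moments give $\|a\|_8\le1.8|w|\le8dL$ and $\|b\|_8\le8d\le4dL$. By Hölder's inequality, $\|\Psi\|_4\le21dL$. Lemma B.1 gives $\|g\|_4\le2G$. Thus
$$\mathbf E\big[g|\Psi|\mathbf 1_{\mathcal G_i^c}\big]\le2G\cdot21dL\cdot2e^{-L/2}\le H/N.\tag{B.3}$$

If season $i$ is not exceptional and $q_i(y)\le R^2$, define
$$Z_i=\gamma(1/4-g\Psi)\mathbf 1\{g>0\}\mathbf 1_{\mathcal G_i}.$$
Otherwise put $Z_i=0$. In the first case, condition on the past and on $f_i$, and let $v$ be the probability of $\{g>0\}\cap\mathcal G_i$. Lemma B.2 and (B.3) give
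$$\mathbf EZ_i\le-\gamma v/4+\gamma H/N,\qquad \mathbf EZ_i^2\le\gamma^2H^2v .$$

Take $\theta=1/(4\gamma H^2)$. Since $e^t\le1+t+t^2$ for $|t|\le1$, the conditional mean of $e^{\theta Z_i}$ is at most $e^{\theta\gamma H/N}$ in both cases. By Markov's inequality, the sum of the $Z_i$ over any fixed interval of seasons exceeds $R^2/2+\gamma H$ with probability at most
$$e^{-\theta R^2/2}=\exp\Big(-\frac1{242\gamma LG^2}\Big)\le e^{-L}.$$
Outside an event of probability $(N^2+4N)e^{-L}\le\beta/2$, no interval exceeds this level and every $\mathcal G_i$ occurs.

Assume that this is the case and that there are at most $k$ exceptional seasons. We argue by induction, starting from $q_1(y)\le0$. Suppose that $q_j(y)\le R^2$ for all $j\le i$. Unroll (B.2), charging at most $\gamma H$ to each exceptional season:
$$q_{i+1}(y)\le\gamma/8+(R^2/2+\gamma H)+k\gamma H\le R^2 .$$
The last step uses $\gamma H\le1$, $k\gamma H\le R^2/4$ and $R^2\ge43$. $\square$

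We can now prove the theorem. By Fubini's theorem and Markov's inequality, with probability at least $1-\beta$ the conclusion of Lemma B.3 holds on at least half of the volume of $S^*$. Work on this event and suppose that there are at most $k$ exceptional seasons. All draws are typical, so every miss causes an update.

The final quadratic satisfies $q(y)\le R^2$ on half of $S^*$. Hence $U\ge-R^2$, and the ellipsoid $\{y:(y-\mu)'P(y-\mu)\le2R^2\}$ contains half of $S^*$. Comparing volumes gives
$$(\sqrt2R)^d(\det P)^{-1/2}\ge\tfrac12\Big(\frac\eta{4d}\Big)^d .$$
The final value of $\Phi$ is therefore at least $-Cd\Lambda$, while its initial value is $\kappa\le1$. By Lemma B.1, the number of updates is at most $Cd\Lambda/(\kappa\gamma)$. Substituting $\kappa$ and $\gamma$ gives the stated bound. $\square$

## Appendix C: Proof of Theorem 2

**Parameters.** Run Algorithm 1 with tolerance $\eta/2$, risk $\beta/4$, horizon $N_0=\lceil e^{C_0\lambda}\rceil$ and $k=\lceil d^2\Lambda\rceil$. Let $L$, $\Lambda$ and $M$ be the corresponding quantities, and set
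$$B=\lceil L/\epsilon\rceil,\qquad J=\lceil8M+32L\rceil .$$
Both $k$ and $JB$ are bounded by a fixed polynomial in $C_0$ and $e^\lambda$, and $\lambda\ge\ln4$. A sufficiently large absolute constant $C_0$ therefore makes both at most $N_0$. We then have $L=\Theta(\lambda)$ and $\Lambda=\Theta(\bar\Lambda)$, so $2JB$ obeys the stated bound. For a suitable $c$, the hypothesis on the benchmark implies
$$V_0(s^\circ,z^\circ)\le k/(6JB).$$
We may assume that $0\le z^\circ\le1$.

**The recorded pairs are valid.** Given $\mu$, the test scores are independent and identically distributed. The probability that more than $\epsilon$ of their distribution lies strictly below their minimum is at most $(1-\epsilon)^B\le e^{-L}$. Thus all recorded pairs satisfy $V_\eta\le\epsilon$, except with probability $Je^{-L}\le\beta/4$.

**Unsuccessful stages cause misses.** Call a stage *successful* if it records a value $\zeta\ge z^\circ-\eta$. Condition on the history before a stage, and evaluate the score of its initial center $\mu$ in all $2B$ scenarios of the stage. By exchangeability, with probability at least $1/2$ some training scenario has a score at most $\zeta$. Consider the first such season $i$.

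If the stage is unsuccessful, then $f_i(\mu)\ge\eta$. If there has been no earlier miss in the stage, then $\mu$ is still the center. The convex set $\{x\in S:f_i(x)\le\eta/2\}$ excludes $\mu$, so it cannot contain both of the points $\mu\pm P^{-1/2}\xi$. Season $i$ is then a miss with conditional probability at least $1/2$.

It follows that each stage, given the past, is successful or contains a miss with probability at least $1/4$. By the Azuma–Hoeffding inequality, more than $J/8>M$ stages have this property, except with probability $e^{-J/32}\le\beta/4$.

**There are few misses before a success.** The expected number of training scenarios that violate $(s^\circ,z^\circ)$ is at most $k/6$. By the Chernoff bound, there are at most $k$ of them, except with probability $2^{-k}\le\beta/4$.

Before the first successful stage, every target is at most $z^\circ$. During that time, $f_i(s^\circ)>0$ only in scenarios that violate $(s^\circ,z^\circ)$. For the analysis, replace the shortfalls by zero from the first successful stage onward, and pad the sequence with zeros to length $N_0$. Theorem 1, with $s^*=s^\circ$, shows that at most $M$ misses precede the first success, outside a further event of probability $\beta/4$.

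With probability at least $1-\beta$, none of these four failure events occurs. Some stage is then successful, and the returned pair has both required properties. $\square$

## Appendix D: Proof of Theorem 3

**The instances.** Put
$$m=\lfloor d/2\rfloor,\qquad \rho=\eta^{1/9}\le d^{-8},\qquad \ell=\ln(1/\rho),\qquad D=11md .$$
By (F1), choose affine coordinates in which $S$ lies between the balls of radii $11m$ and $D$ about the origin. Write $s=(x,y)\in\mathbb R^m\times\mathbb R^m$, ignoring the last coordinate if $d$ is odd.

Let $W$ be an $m\times m$ matrix of independent standard Gaussians. Independently, let $u$ be uniform on the unit sphere of $\mathbb R^m$. Define
$$h(s)=|Wx-y|^2+\rho^6|x-u|^2+\rho^8 .$$
Let $\varphi(t)=\sqrt{2/\ell}\,\sin(\pi t/\ell)$ on $[0,\ell]$, and $\varphi=0$ elsewhere. Writing $\dot\varphi$ for its derivative, we have
$$\int\varphi^2=1,\qquad\int\varphi\dot\varphi=0,\qquad\int\dot\varphi^2=\pi^2/\ell^2.\tag{D.1}$$

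A scenario consists of a number $\tau$ with density $\varphi^2$ and an independent indicator $\chi$. The mean of $\chi$ is $2\epsilon$ in part (a) and $1$ in part (b). The revenue is
$$\Pi(s,\delta)=1-\chi\,\rho\,e^{-\tau}h(s).$$

Call $W$ *admissible* if $\|W\|_F\le10m$, which has probability at least $0.99$. In that case $h\le d^8\le1/\rho$ on $S$, so $\Pi\in[0,1]$. Also $(u,Wu)\in S$, so $z^*=1-\rho^9=1-\eta$. We extend the algorithm arbitrarily to observations outside $[0,1]$, so that its run is defined for every $W$.

Call $s$ *accurate* if $h(s)\le\rho^6/16$. If $s$ is not accurate and $\chi=1$, then
$$\Pi(s,\delta)<1-\rho^8/16<1-2\eta.\tag{D.2}$$

We first study a deterministic algorithm that chooses $s_1,\dots,s_{n+1}$ adaptively from the observations
$$Y_i=\ln h(s_i)-\tau_i,\qquad i\le n .$$
These are equivalent to the revenues in seasons with $\chi=1$.

**Lemma D.1.** $\displaystyle I(W;Y_1,\dots,Y_n)\le\frac{8\pi^2m\,n}{(m-2)^2\ell^2}$.

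*Proof.* Since $u$ is independent of $W$, it suffices to prove the bound conditionally on $u$.

Let $\psi_i^2$ be the posterior density of $W$ after $i$ observations. Because $h\ge|Wx-y|^2+\rho^8$, the function $\ln h(s)$ has bounded gradient in $W$. Hence $\psi_i$ is the square root of a Gaussian density times a bounded Lipschitz function, and it belongs to $H^1$. Regard its gradient as an $m\times m$ matrix and define
$$\Sigma_i=\frac4m\int(\nabla\psi_i)'(\nabla\psi_i)\,dW .$$
Then $\Sigma_0=I$. Each $\Sigma_i$ is positive definite, because a nonzero square-integrable function cannot be constant along a direction.

Condition on the first $i$ observations, and let $(x,y)$ be the next query. The square root of the joint density of $(W,Y_{i+1})$ is $\psi_i(W)\varphi(\ln h-Y_{i+1})$. Dividing it by the square root of the density of $Y_{i+1}$ gives $\psi_{i+1}$. Differentiate in $W$ and integrate over both variables. By (D.1) the cross terms vanish, and
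$$\mathbf E_i\Sigma_{i+1}=\Sigma_i+\frac{4\pi^2}{m\ell^2}\,\mathbf E_i\big[(\nabla\ln h)'(\nabla\ln h)\big].$$
Here $\nabla\ln h=2(Wx-y)x'/h$. If $x=0$, the increment is zero. Otherwise,
$$\mathbf E_i\Sigma_{i+1}\preceq\Sigma_i+\frac{16\pi^2}{m\ell^2}\,\mathbf E_i\big[|Wx-y|^{-2}\big]\,xx'.\tag{D.3}$$

Let $v=\Sigma_i^{-1}x/(x'\Sigma_i^{-1}x)$, so that $v'x=1$. Write $W=W_0+zv'$, where $z=Wx$ and $W_0x=0$. The gradient of $\psi_i$ in $z$ is $(\nabla\psi_i)v$. Apply (F3) for each $W_0$ and integrate:
$$\mathbf E_i\big[|Wx-y|^{-2}\big]\le\frac{m\,v'\Sigma_iv}{(m-2)^2}=\frac{m}{(m-2)^2\,x'\Sigma_i^{-1}x}.$$
Insert this in (D.3). Concavity of $\ln\det$ and the formula for a rank-one update give
$$\mathbf E_i\ln\det\Sigma_{i+1}\le\ln\det\Sigma_i+\frac{16\pi^2}{(m-2)^2\ell^2}.$$
The gradient bound on $\ln h$ makes $\mathbf E\operatorname{tr}\Sigma_i$ finite, so we may take expectations and sum. This yields
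$$\mathbf E\ln\det\Sigma_n\le\frac{16\pi^2n}{(m-2)^2\ell^2}.$$

Finally, under the posterior, the matrix $W\Sigma_n^{1/2}\in\mathbb R^{m^2}$ has Fisher information $\mathcal I=m^2$. By (F4), its entropy is at least $\frac{m^2}2\ln(2\pi e)$, which is the prior entropy of $W$. Its entropy also equals the posterior entropy of $W$ plus $\frac m2\ln\det\Sigma_n$. The mutual information is therefore at most $\frac m2\mathbf E\ln\det\Sigma_n$. $\square$

**Lemma D.2.** *If $n\le c\,d^3\ell^3$, then the probability that any of $s_1,\dots,s_{n+1}$ is accurate is at most $0.15$.*

*Proof.* Since $\ell\ge8\ln d$ and $d\ge200$, we have $3(n+1)\rho\le0.01$. Let $r=\lfloor m/100\rfloor\ge1$.

Define subspaces $K_i\subset\mathbb R^m$, starting from $K_0=\{0\}$. Call query $i$ *new* if
$$|Wx_i-y_i|\le\rho^2\quad\text{and}\quad\operatorname{dist}(x_i,K_{i-1})>\rho .$$
For a new query put $K_i=K_{i-1}+\operatorname{span}(x_i)$. Otherwise put $K_i=K_{i-1}$. Let $u_i$ be the projection of $u$ onto $K_i$, and let $i_0$ be the first index with $|u_i|>1/2$.

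An accurate query has $|Wx_i-y_i|\le\rho^2$ and $|x_i-u|\le1/4$. It follows that $\operatorname{dist}(u,K_i)\le1/4+\rho$, so $i_0\le i$. An accurate query therefore implies one of two events:

- $\mathcal A$: $i_0\le n+1$ and $\dim K_{i_0}\le r$.
- $\mathcal B$: there are at least $r$ new queries.

*The event $\mathcal A$.* Consider a modified run in which the observations use
$$\tilde h_i=|Wx_i-y_i|^2+\rho^6\big(|x_i|^2-2x_i'u_i+1\big)+\rho^8$$
in place of $h(s_i)$. Given $W$ and the noise, this run depends on $u$ only through its inner products with the successive Gram–Schmidt vectors of the subspaces $K_i$. Each of these vectors is determined by the earlier inner products. If there are fewer than $r$ vectors, complete the list by a fixed rule.

Conditionally on the earlier inner products, the remaining component of $u$ is rotationally invariant. Each of the first $r$ squared inner products thus has mean $1/m$. By Markov's inequality, $\mathcal A$ has probability at most $4r/m\le0.04$ in the modified run.

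We now compare the two runs on a common history. For $i<i_0$,
$$|h(s_i)-\tilde h_i|\le2\rho^6\operatorname{dist}(x_i,K_i),\qquad \tilde h_i\ge\rho^6(1-|u_i|^2)\ge\tfrac34\rho^6 .$$
If $|Wx_i-y_i|\le\rho^2$, the distance is at most $\rho$, and the relative error is at most $8\rho/3$. Otherwise $\tilde h_i\ge\rho^4$, and the relative error is at most $2D\rho^2\le\rho$. In both cases, $|\ln h(s_i)-\ln\tilde h_i|\le3\rho$.

Shifting the density $\varphi^2$ by $t$ changes it by at most $2|t|/\ell\le|t|$ in total variation. The two runs can therefore be coupled to make the same queries through index $\min\{i_0,n+1\}$, except with probability $3n\rho$. Hence $\mathbf P(\mathcal A)\le0.05$ in the true run.

*The event $\mathcal B$.* This event is determined by $W$ and the observations. Fix the observations, and replace $W$ by an independent copy $\tilde W$. There are at most $(n+1)^r$ choices for the first $r$ new queries. For a choice to be possible, each selected $x_i$ must be at distance more than $\rho$ from the span of the earlier selected ones.

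Given the earlier products, $\tilde Wx_i$ then has independent Gaussian coordinates of variance at least $\rho^2$. It lies within $\rho^2$ of $y_i$ with probability at most $\rho^m$. So $\mathcal B$ has probability at most $((n+1)\rho^m)^r\le\rho^{(m-1)r}$ under the product law. By (F5) and Lemma D.1,
$$\mathbf P(\mathcal B)\le\frac{1}{(m-1)r\ell}\Big(\frac{8\pi^2mn}{(m-2)^2\ell^2}+\ln2\Big)\le0.1$$
when $c$ is small enough. $\square$

By conditioning on internal randomness, Lemma D.2 also holds for randomized algorithms.

**Parts (a) and (b).** Suppose that the algorithm uses $N$ seasons. Seasons with $\chi=0$ have revenue $1$ and can be simulated without a query. The indicators $\chi$ can therefore be treated as internal randomness. By Markov's inequality, the number of other seasons is at most $n=\lfloor20\epsilon N\rfloor$ with probability at least $0.9$.

Count the output as one more query. If $N\le c\,d^3\ell^3/\epsilon$, Lemma D.2 shows that it is accurate with probability at most $0.25$. For admissible $W$, (D.2) shows that every $(\epsilon,\eta)$-solution is accurate, since otherwise its probability of violation is at least $2\epsilon$. Averaging over admissible instances gives one on which the success probability is at most $0.25/0.99<0.26$. Since $\ell=\frac19\ln(1/\eta)$, this proves (a).

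Part (b) follows from (D.2) and Lemma D.2 with $\chi=1$. On some admissible instance, the probability of an early accurate query is at most $0.15/0.99$.

**Part (c).** Return to the original coordinates and let $p=(1,s)$. Write $\Pi=p'Ap$ with $A=A(\delta)$ symmetric. Concavity gives $A_{jj}\le0$ for each freely priced product. The operator norm $\|A\|$ is bounded uniformly over all admissible instances and scenarios.

In each season, draw an independent skew-symmetric matrix $\Omega$ with standard Gaussian entries above the diagonal, conditioned on $\|\Omega\|\le\sigma$. Let the demand vector be
$$(A+\sigma\Omega)p+\Big(a_0-a_1\sum_{j=1}^d s_j,\ a_1,\dots,a_1\Big).$$
Choose $a_1$, and then $a_0$, large enough that all demands are nonnegative on $S$. The demands are affine in $s$, the own-price slopes are the $A_{jj}$, and the revenue is $\Pi+a_0$.

Without the conditioning, $\Omega p$ is an isotropic Gaussian vector on $p^\perp$, with variance $|p|^2$ per coordinate. The component of $Ap$ along $p$ is determined by the revenue. Dropping its other component changes the law of the sales by at most $\|A\|/\sigma$ in total variation. The effect of the conditioning also tends to zero as $\sigma\to\infty$.

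For large $\sigma$, the sales in all the seasons considered can therefore be simulated from the revenues with total variation error at most $0.01$. Apply the bounds above to the simulating algorithm. Since $0.26+0.01<1/3$, both (a) and (b) persist. $\square$

## Appendix E: Proof of Proposition 1

Take $\Pi=1-\chi e^{-\tau}(s-u)^2$ with $u\in[0,1]$. Here $\chi$ has mean $2\epsilon$, and $\tau$ has the density $\varphi^2$ of Appendix D with $\ell=1$. Then $z^*=1$, and every $(\epsilon,\eta)$-solution satisfies $|s-u|\le\sqrt{e\eta}$. With $\Delta=4\sqrt\eta\le1/2$, the instances $u$ and $u+\Delta$ have no common solution.

Consider a season with strategy $s\notin\{u,u+\Delta\}$. By (D.1), the squared Hellinger distance $\int(\sqrt{dP_u}-\sqrt{dP_{u+\Delta}})^2$ between the two revenue laws is at most
$$2\epsilon\min\Big\{2,\ 4\pi^2\ln^2\frac{|s-u-\Delta|}{|s-u|}\Big\}\le C\epsilon\min\Big\{1,\frac{\Delta^2}{(s-u)^2}\Big\}.$$
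Its average over $u\in[0,1/2]$ is at most $C\epsilon\Delta$.

Given the strategies, the seasons are independent, so squared Hellinger distance is subadditive over them. Hence there is some $u$ for which the two laws of the entire data set are within $\sqrt{CN\epsilon\Delta}$ in total variation. Succeeding with probability $2/3$ on both instances requires this distance to be at least $1/3$. Therefore $N\ge c/(\epsilon\sqrt\eta)$. $\square$
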